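\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amsthm, amssymb, mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\bs}{\boldsymbol}
\newcommand{\defeq}{\coloneqq}
\newcommand{\rev}[1]{\overline{#1}}
\newcommand{\rM}{r_\textsc{m}}
\newcommand{\SM}{S_\textsc{m}}
\newcommand{\myqed}{\hfill $\blacktriangle$}

\begin{document}

\title{Single-Error-Correcting Codes Beyond the Gilbert--Varshamov Bound in the Duplication-Loss Model of Genome Rearrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study permutation codes of length $n$ that correct one
tandem-duplication-random-loss (TDRL) operation. For operations on the whole
sequence, the sphere-packing and Gilbert--Varshamov bounds place the optimal
redundancy between roughly $n$ and $2n$ bits. We prove that it equals
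$\gamma n+o(n)$ for a constant $\gamma$ with $1\leq\gamma<1.259$. For one
operation in a window of width $k$, we show that $\log_2 n+\gamma k+o(k)$ bits
suffice, uniformly in $n\geq k$. The sphere-packing bound of Kova\v{c}evi\'{c},
Brdar, and Crnojevi\'{c} can therefore be improved by at most a factor
$O(1.2^k)$, whatever the length. The same results, with the same constant
$\gamma$, hold for mirror TDRL operations. For one mirror operation on the whole
sequence and $n\geq8$ a power of two, we give explicit codes with redundancy
below $1.259\,n$ and an $O(n\log n)$ decoder.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a tandem-duplication-random-loss (TDRL) event, a stretch of genes is copied
and one copy of each gene is then lost. The model was formalized for
permutations in \cite{chaudhuri}; a variant of bounded width appears in
\cite{bouvel}, and a mirror variant (MTDRL) in \cite{baril}. With DNA-based
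storage in mind, Kova\v{c}evi\'{c}, Brdar, and Crnojevi\'{c} \cite{kbc} treated
these events as errors. They showed that, for $2\leq k\leq n$, one TDRL or one
MTDRL operation of width $k$ on a permutation of length $n$ has, respectively,
\begin{equation}
\label{eq:balls}
\begin{aligned}
 S(n;k)   &= (n-k+2)(2^{k-1}-1)-k+2,\\
 \SM(n;k) &= (n-k+1)(2^{k-1}-1)+1
\end{aligned}
\end{equation}
possible outcomes. They deduced the sphere-packing bounds $n!/S(n;k)$ and
$n!/\SM(n;k)$ on the size of single-error-correcting codes. This paper asks how
far those bounds can be improved.

For $k=2$ the error is an adjacent transposition, and the bounds are tight
within a factor of two \cite{jiang}. Codes are also known for related localized
errors, such as burst deletions in permutations \cite{chee,sun} and permuted
substrings of binary words \cite{chen}. For TDRL errors of general width we know
of no earlier construction, so the benchmark is the Gilbert--Varshamov bound,
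which gives redundancy at most $2\log S(n;k)$. For $k=n$ that bound gives no
better than $2n-O(\log n)$ bits, against $n-O(1)$ from sphere packing.

We remove more than $74\%$ of this gap. There is a constant
$\gamma\in[1,1.259)$ such that the optimal redundancy for $k=n$ is
$\gamma n+o(n)$ in both models. For all $2\leq k\leq n$, both sphere-packing
bounds are attained within a factor $O(1.2^k)$ that does not depend on $n$
(Corollary~\ref{cor:tdrl} and Theorem~\ref{thm:mirror}). The gain comes from a
recursive construction started from an optimal code of length seven. The
general results are existence statements, while the codes of
Theorem~\ref{thm:explicit} are explicit. We do not determine whether $\gamma=1$.

\subsection*{Notation and Terminology}

Logarithms are binary, intervals consist of integers, and $[n]\defeq[1,n]$. A
\emph{sequence} is a word whose symbols are distinct integers, and $\Pi(n)$ is
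the set of sequences with symbol set $[n]$. The \emph{pattern} of a sequence of
length $m$ is the element of $\Pi(m)$ obtained by replacing each symbol by its
rank. For a sequence $\pi$ we write $\rev{\pi}$ for its reversal, $\pi[I]$ for
its segment in an interval of positions $I$, and $P_i(\pi)$ for the set of its
first $i$ symbols. For a set of symbols $A$, the subsequences $\pi|_A$ and
$\pi\setminus A$ are obtained by keeping and by deleting $A$, respectively. We
call $\pi$ a \emph{shuffle} of $u$ and $v$ if $u=\pi|_A$ and $v=\pi\setminus A$
for some $A$.

A code $\bs{C}\subseteq\Pi(n)$ \emph{corrects} an operation of a given kind if
no sequence can be produced from two different codewords by one such operation
each. Its \emph{redundancy} is $\log(n!/|\bs{C}|)$.

\section{TDRL Codes}

A TDRL operation of width $k$ chooses a \emph{window} of $k$ consecutive
positions, writes the segment there as a shuffle of $u$ and $v$, and replaces
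it by $uv$. Either of $u,v$ may be empty. Let $r(n;k)$ be the least redundancy
of a code in $\Pi(n)$ correcting one such operation. We begin with an easier
problem, in which $k=n$ and the receiver is told where $u$ ends.

\subsection{Split Codes}

Two sequences on the same symbol set are \emph{compatible}, written
$\pi\sim\pi'$, if that set has a partition into parts $A,B$ (possibly empty)
with $\pi|_A=\pi'|_A$ and $\pi|_B=\pi'|_B$. Compatibility is preserved by
restricting both sequences to the same symbols, by relabeling symbols, and by
reversing both sequences. If some three symbols appear in $\pi$ and $\pi'$ in
opposite orders, then $\pi\not\sim\pi'$, since two of the three would lie in
the same part. We call such symbols a \emph{reversed triple}.

A \emph{split code} is a subset of $\Pi(n)$ in which no two different sequences
are compatible. Let $\alpha(n)$ be the largest size of a split code, and put
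$f(n)\defeq n!/\alpha(n)$, with $f(0)=1$. For any fixed partition, a codeword
is determined by its two restrictions. Hence
\begin{equation}
\label{eq:packing}
 \alpha(n)\leq\lfloor n/2\rfloor!\,\lceil n/2\rceil!,
 \qquad f(n)\geq\binom{n}{\lfloor n/2\rfloor}.
\end{equation}
Codewords with a common first symbol remain incompatible when that symbol is
deleted. Thus $\alpha(n)\leq n\,\alpha(n-1)$, and $f$ is non-decreasing.

The sequences compatible with the identity are the $321$-avoiding permutations,
of which there are $\Theta(4^n n^{-3/2})$. Compatible sequences have a common
outcome under both TDRL and MTDRL operations, which is why the
Gilbert--Varshamov bound stops at $2n-O(\log n)$. To do better, we use the
well-known fact that a fixed point of a $321$-avoiding permutation has all
smaller entries to its left. We will need a version that tolerates a few
exceptional symbols.

\begin{lemma}
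\label{lem:anchor}
Let $\pi,\pi'$ have the same symbol set, and let $E$ be a set of symbols with
$\pi\setminus E\sim\pi'\setminus E$. If $\pi_i=\pi'_i\notin E$, then
\[
 |P_i(\pi)\,\triangle\,P_i(\pi')|\leq 2|E| .
\]
In particular, $\pi\sim\pi'$ and $\pi_i=\pi'_i$ imply $P_i(\pi)=P_i(\pi')$.
\end{lemma}
\begin{IEEEproof}
Write $P,P'$ for the two sets. Let $A,B$ be a partition showing
$\pi\setminus E\sim\pi'\setminus E$, with $\pi_i\in A$. Both $P\cap A$ and
$P'\cap A$ consist of the symbols of $\pi|_A$ up to $\pi_i$, so they are equal.
Both $P\cap B$ and $P'\cap B$ are initial parts of $\pi|_B$, so one contains
the other. Since $|P|=|P'|$, their sizes differ by
$\big||P\cap E|-|P'\cap E|\big|\leq|E|$. Thus $P\triangle P'$ has no symbol in
$A$, at most $|E|$ in $B$, and at most $|E|$ in $E$.
\end{IEEEproof}
\vspace{1mm}

For $\bs{C}\subseteq\Pi(a)$, $\bs{C}'\subseteq\Pi(b)$, and $n=a+b+1$, let
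$\bs{C}*\bs{C}'$ be the set of sequences $\sigma\,n\,\tau\in\Pi(n)$ in which
$\sigma$ has its pattern in $\bs{C}$ and $\tau$ has its pattern in $\bs{C}'$.

\begin{lemma}
\label{lem:product}
If $\bs{C}$ and $\bs{C}'$ are split codes, then so is $\bs{C}*\bs{C}'$, and its
redundancy is the sum of their redundancies plus $\log n$. Consequently,
\begin{equation}
\label{eq:product}
 f(a+b+1)\leq(a+b+1)f(a)f(b).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Suppose that $\sigma\,n\,\tau$ and $\sigma'\,n\,\tau'$ are compatible members
of $\bs{C}*\bs{C}'$. By Lemma~\ref{lem:anchor} at position $a+1$, the sequences
$\sigma,\sigma'$ have the same symbols, and so do $\tau,\tau'$. By restriction,
$\sigma\sim\sigma'$ and $\tau\sim\tau'$, whence $\sigma=\sigma'$ and
$\tau=\tau'$. The remaining claims follow from
$|\bs{C}*\bs{C}'|=\binom{a+b}{a}|\bs{C}||\bs{C}'|$.
\end{IEEEproof}

\begin{example}
\label{ex:heap}
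Let $\bs{C}_3\defeq\Pi(1)*\Pi(1)=\{132,231\}$. Suppose that a codeword of
$\bs{C}_3*\bs{C}_3$ is a shuffle of $u=573$ and $v=2146$. Three symbols precede
$7$. Exactly one of them comes from $u$, so the other two are the first two
symbols of $v$. The left half is therefore a shuffle of $5$ and $21$, and the
right half is a shuffle of $3$ and $46$. Each half has its largest symbol in
the middle, so the codeword is $2517463$.
\myqed
\end{example}

The decomposition at the largest symbol is that of Cartesian trees
\cite{vuillemin}. Iterating it from $\Pi(1)$ gives the complete binary heaps,
read from left to right, with about $1.364$ redundant bits per symbol. Much of
this cost arises at the lowest levels of the tree, which we now replace by an
optimal code.

\subsection{Optimal Short Codes and the Constant $\gamma$}

\begin{theorem}
\label{thm:short}
$\alpha(5)=12$ and $\alpha(7)=144$.
\end{theorem}
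\begin{IEEEproof}
The upper bounds are \eqref{eq:packing}. Let $\bs{C}_5$ consist of the twelve
sequences in Table~\ref{tab:c5}. They are of four types:
\begin{itemize}
\item O: $a\,5\,b\,1\,c$, where $\{a,b,c\}=\{2,3,4\}$;
\item I: $1\,5\,\sigma$, where $\sigma\in\{324,423\}$;
\item II: $1\,\sigma\,5$, where $\sigma\in\{234,432\}$;
\item III: $\sigma\,1\,5$, where $\sigma\in\{243,342\}$.
\end{itemize}
Two compatible sequences of type O are equal, by Lemma~\ref{lem:anchor} at
positions $2$ and $4$. The sequence $a\,5\,b\,1\,c$ has the reversed triple
$a,5,1$ with type I, the triple $5,b,1$ with type II, and the triple $5,1,c$
with type III. Within each of the types I, II, III, the symbols $2,3,4$ form a
reversed triple. Finally, take sequences of two different types among I, II,
III. Their subsequences $\sigma$ differ, so some pair from $\{2,3,4\}$ appears
in opposite orders. One of the symbols $1,5$ precedes this pair in one sequence
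and follows it in the other, which gives a reversed triple. Hence $\bs{C}_5$ is
a split code.

\begin{table}[t]
\caption{The code $\bs{C}_5$ and the sequences obtained by deleting its
smallest or largest symbol, with the positions $\lambda$ of their minimum and
maximum.}
\label{tab:c5}
\centering
\begin{tabular}{c c | c c | c c}
type & $\pi$ & $\pi\setminus\{1\}$ & $\lambda$ & $\pi\setminus\{5\}$ & $\lambda$\\
\hline
O   & $25314$ & $2534$ & $(1,2)$ & $2314$ & $(3,4)$\\
O   & $25413$ & $2543$ & $(1,2)$ & $2413$ & $(3,2)$\\
O   & $35214$ & $3524$ & $(3,2)$ & $3214$ & $(3,4)$\\
O   & $35412$ & $3542$ & $(4,2)$ & $3412$ & $(3,2)$\\
O   & $45213$ & $4523$ & $(3,2)$ & $4213$ & $(3,1)$\\
O   & $45312$ & $4532$ & $(4,2)$ & $4312$ & $(3,1)$\\
I   & $15324$ & $5324$ & $(3,1)$ & $1324$ & $(1,4)$\\
I   & $15423$ & $5423$ & $(3,1)$ & $1423$ & $(1,2)$\\
II  & $12345$ & $2345$ & $(1,4)$ & $1234$ & $(1,4)$\\
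II  & $14325$ & $4325$ & $(3,4)$ & $1432$ & $(1,2)$\\
III & $24315$ & $2435$ & $(1,4)$ & $2431$ & $(4,2)$\\
III & $34215$ & $3425$ & $(3,4)$ & $3421$ & $(4,2)$
\end{tabular}
\end{table}

For a sequence $w$ of length four, let $\lambda(w)=(i,j)$, where $i$ is the
position of its smallest symbol and $j$ that of its largest. Put
\[
 \Lambda\defeq\{(1,2),(1,4),(3,1),(3,2),(3,4),(4,2)\}.
\]
Deleting any symbol from a codeword of $\bs{C}_5$ leaves a sequence with
$\lambda\in\Lambda$. For the symbols $1$ and $5$ this is shown in
Table~\ref{tab:c5}. For the other symbols, type O gives $(3,1)$, $(3,2)$, or
$(4,2)$, and types I, II, III give $(1,2)$, $(1,4)$, $(3,4)$, respectively.
Reversal maps $(i,j)$ to $(5-i,5-j)$, and so maps $\Lambda$ to
\[
 \{(4,3),(4,1),(2,4),(2,3),(2,1),(1,3)\},
\]
which is disjoint from $\Lambda$.

Let $\bs{C}_7$ consist of the $72$ sequences of $\Pi(1)*\bs{C}_5$ and their
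$72$ reversals. Each half is a split code by Lemma~\ref{lem:product}. It
remains to compare $a\,7\,\sigma$ with $\rev{\tau}\,7\,b$, where $\sigma$ and
$\tau$ have patterns in $\bs{C}_5$. If $a=b$, then $a$, $7$, and any third
symbol form a reversed triple. If $a\neq b$, then $\sigma\setminus\{b\}$ and
$\rev{\tau}\setminus\{a\}$ have the same four symbols. The first has
$\lambda\in\Lambda$ and the second has $\lambda\notin\Lambda$, so they order
some pair oppositely. This pair and $7$ form a reversed triple.
\end{IEEEproof}
\vspace{1mm}

Equality in \eqref{eq:packing} makes a split code a perfect sequence covering
array of strength $\lceil n/2\rceil$, in the sense of Yuster \cite{yuster}. It
also requires the orders on complementary sets of sizes $\lfloor n/2\rfloor$
and $\lceil n/2\rceil$ to be independent.

Define split codes $\bs{H}_j\subseteq\Pi(2^j-1)$ by $\bs{H}_3\defeq\bs{C}_7$
and $\bs{H}_j\defeq\bs{H}_{j-1}*\bs{H}_{j-1}$ for $j\geq4$. Since $7!/144=35$,
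Lemma~\ref{lem:product} shows that the redundancy $R_j$ of $\bs{H}_j$ satisfies
\begin{equation}
\label{eq:Rj}
 \frac{R_j}{2^j}=\frac{\log35}{8}+\sum_{i=4}^{j}\frac{\log(2^i-1)}{2^i}.
\end{equation}
Let $\gamma_0$ be the limit of the right-hand side. As
$\sum_{i\geq6}i2^{-i}=7/32$, we have
\begin{equation}
\label{eq:gamma0}
 \gamma_0<\frac{\log35}{8}+\frac{\log15}{16}+\frac{\log31}{32}+\frac{7}{32}<1.259 .
\end{equation}

\begin{theorem}
\label{thm:gamma}
The limit $\gamma\defeq\lim_{n\to\infty}\frac1n\log f(n)$ exists, and
$1\leq\gamma\leq\gamma_0<1.259$.
\end{theorem}
\begin{IEEEproof}
Put $G(N)\defeq5Nf(N-1)$. If $1\leq a\leq b\leq2a$, then $(a+b)^2\leq5ab$, and
\eqref{eq:product} gives
\[
 G(a+b)\leq5(a+b)^2f(a-1)f(b-1)\leq G(a)G(b).
\]
Induction on $t$, using $t=\lfloor t/2\rfloor+\lceil t/2\rceil$, now gives
$G(tN)\leq G(N)^t$. Since $f$ is non-decreasing,
$f(n)\leq G(N)^{\lceil(n+1)/N\rceil}$. Therefore, for every $N$,
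\[
 \limsup_{n\to\infty}\frac{\log f(n)}{n}\leq\frac{\log(5N)+\log f(N-1)}{N}.
\]
Taking the lower limit in $N$ shows that $\gamma$ exists. Its bounds follow
from \eqref{eq:packing}, \eqref{eq:Rj}, and \eqref{eq:gamma0}.
\end{IEEEproof}
\vspace{1mm}

We will also need to partition $\Pi(m)$ into split codes. This is done by the
standard random covering argument; cf.~\cite{lovasz}.

\begin{lemma}
\label{lem:color}
For every integer $Q>f(m)\ln m!$ there is a map
$\varphi:\Pi(m)\to\mathbb{Z}_Q$ that takes different values on any two
different compatible sequences.
\end{lemma}
\begin{IEEEproof}
Take $Q$ independent, uniformly random relabelings of an optimal split code. A
given sequence lies in none of them with probability $(1-1/f(m))^Q<1/m!$. Hence
some choice covers $\Pi(m)$. Let $\varphi(\pi)$ be the index of the first code
that contains $\pi$.
\end{IEEEproof}

\subsection{Bounded and Unbounded TDRL Codes}
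\label{sec:bounded}

We return to the actual channel, where the receiver knows neither the window
nor the end of $u$. We show that this costs at most $\log n+o(k)$ further bits.
Fix $k\geq2$, put
\[
 \ell\defeq\lfloor k^{1/5}\rfloor,\qquad L\defeq\ell^3,
\]
and let $K$ be the least multiple of $L$ with $K\geq k$, so that $K<2k$. A
position is \emph{marked} if it is a multiple of $\ell$. The intervals
$((j-1)\ell,j\ell]$ are \emph{short blocks} and the intervals $((j-1)L,jL]$ are
\emph{long blocks}, truncated at the end of the sequence when necessary.

The symbols at marked positions determine the window and the end of $u$
approximately. The constants in the next lemma are chosen so that it also holds
in the mirror model.

\begin{lemma}
\label{lem:marks}
Let $w,w'$ produce the same sequence $\rho$ by TDRL operations of width at most
$k$, and suppose that they agree at all marked positions. Let $J$ be the set of
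marked positions at which they differ from $\rho$.
\begin{itemize}
\item[(a)] If $J=\emptyset$, then $w$ and $w'$ differ in at most $4\ell$
positions.
\item[(b)] If $J\neq\emptyset$, then $w$ and $w'$ agree outside an interval of
at most $k+4\ell$ positions, and $w\setminus E\sim w'\setminus E$ for some set
$E$ of at most $6\ell$ symbols.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Suppose that $w\neq\rho$. Symbols of $u$ at the start of the window and symbols
of $v$ at its end do not move. We may therefore shrink the window to an
interval $[s,e]$ with $w_s$ in $v$ and $w_e$ in $u$. Every symbol of $u$ then
moves strictly left, and every symbol of $v$ moves strictly right. Thus $J$ is
the set of all marked positions in $[s,e]$. Let $c\defeq s+|u|-1$ be the
position at which $u$ ends in $\rho$. If $w'\neq\rho$, define $s',e',c'$ in the
same way.

If $J=\emptyset$, each of $w,w'$ differs from $\rho$ in fewer than $\ell$
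positions, which proves (a). Otherwise both windows lie in
$(\min J-\ell,\max J+\ell)$. Since $\max J-\min J<k$, the first claim of (b)
follows.

For $i\in J$, let $p(i)$ be the position of $w_i=w'_i$ in $\rho$. The sign of
$p(i)-i$ tells whether this symbol belongs to $u$ or to $v$, so the answer is
the same for both operations. Let $\nu(i)$ be the number of symbols of $v$ in
$w[s,i]$. Then $\nu(i)=i-p(i)$ if $w_i$ is in $u$, and $\nu(i)=p(i)-c$ if $w_i$
is in $v$. At least one of the following holds.
\begin{itemize}
\item For $i=\min J$, the symbol $w_i$ is in $v$. Then
$p(i)-c=\nu(i)\in[1,\ell]$.
\item For $i=\max J$, the symbol $w_i$ is in $u$. Then $c-p(i)$ counts the
symbols of $u$ in $w[i+1,e]$, so it lies in $[0,\ell-1]$.
\item For some $i,i+\ell\in J$, the symbol $w_i$ is in $u$ and $w_{i+\ell}$ is
in $v$. Then
\[
 p(i+\ell)+p(i)-i-c=\nu(i+\ell)-\nu(i)\in[1,\ell].
\]
\end{itemize}
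The same case, with the same $i$, applies to $w'$ and $c'$. Hence
$|c-c'|<\ell$.

The whole sequence $w$ is a shuffle of $\rho[1,c]$ and the rest of $\rho$, and
likewise for $w'$ with $c'$. Let $E$ be the set of symbols of $\rho$ in the
positions $(\min\{c,c'\},\max\{c,c'\}]$. After $E$ is deleted, $w$ and $w'$ are
shuffles of the same two sequences, and so they are compatible.
\end{IEEEproof}
\vspace{1mm}

We next attach a short \emph{tag} to every sequence of length $m\leq4K$. A
Hamming ball of radius $d$ in $[4K]^m$ has at most $(4K)^{2d}$ elements. Greedy
coloring therefore gives a map $h_d$ on $[4K]^m$, with at most $(4K)^{2d}$
values, that separates any two different words at distance at most $d$. For
$w\in\Pi(m)$, let $\beta(w)\in[4K]^m$ be the word whose $x$th entry is the index
of the long block that holds the symbol $x$. The tag of $w$ consists of
\begin{itemize}
\item[(T1)] the symbols of $w$ at the marked positions, in order;
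\item[(T2)] $h_{d_1}(\beta(w))$, where $d_1\defeq96K/\ell$;
\item[(T3)] $h_{d_2}(w)$, where $d_2\defeq6\ell L$.
\end{itemize}
The tag of an arbitrary sequence is that of its pattern. Both $K/\ell$ and
$\ell L$ are $O(k^{4/5})$, so all tags can be written as binary words of a
common length $b=O(k^{4/5}\log k)$.

\begin{lemma}
\label{lem:tag}
Let $w\neq w'$ be sequences of length $m\leq4K$ that have the same tag and
produce the same sequence $\rho$ by TDRL operations of width at most $k$. Then:
\begin{itemize}
\item[(i)] $w\neq\rho$ and $w'\neq\rho$;
\item[(ii)] $w$ and $w'$ agree outside an interval of at most $k+4\ell$
positions;
\item[(iii)] on some short block, the segments of $w$ and $w'$ are different
and compatible.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The three sequences have the same symbols, so we may assume that they lie in
$\Pi(m)$. By (T1), Lemma~\ref{lem:marks} applies. By (T3), $w$ and $w'$ differ
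in more than $d_2\geq4\ell$ positions, so $J\neq\emptyset$. This gives (i),
(ii), and a set $E$ with $|E|\leq6\ell$ and $w\setminus E\sim w'\setminus E$.

Let $i<m$ be a positive multiple of $L$. Step back from $i$ in steps of $\ell$
until reaching a position $i_0$ that is either $0$ or holds a symbol outside
$E$. Then $i-i_0\leq|E|\ell$. Lemma~\ref{lem:anchor} at $i_0$, whose conclusion
is trivial for $i_0=0$, gives
\[
 |P_i(w)\,\triangle\,P_i(w')|\leq2|E|+2(i-i_0)\leq24\ell^2 .
\]
A symbol that lies in different long blocks of $w$ and $w'$ belongs to this
symmetric difference for one of fewer than $4K/L$ values of $i$. Hence
$\beta(w)$ and $\beta(w')$ are at distance at most $96K\ell^2/L=d_1$. By (T2)
they are equal, so each long block holds the same symbols in $w$ as in $w'$.

The long blocks that hold a symbol of $E$ cover at most $6\ell L=d_2$
positions. Thus $w$ and $w'$ differ on some long block that holds no symbol of
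$E$. Their segments on this block are compatible, being restrictions of
$w\setminus E$ and $w'\setminus E$ to the same set. These segments agree at the
marked positions, so by Lemma~\ref{lem:anchor} they hold the same symbols in
each short block. They are therefore compatible on each short block, and they
differ on at least one.
\end{IEEEproof}
\vspace{1mm}

To pass to arbitrary lengths we use patterns of overlapping segments, as in the
burst-deletion codes of \cite{chee,sun}, together with Fire codes \cite{fire}.
We need the latter in the following form. For $N\geq1$ and $D\geq3$, there is a
linear map $\Phi:\mathbb{F}_2^N\to\mathbb{F}_2^R$ with $R\leq\log N+3D$ that is
injective on the set of all vectors supported on at most $D$ consecutive
coordinates. (It is reduction modulo $(x^{2D-1}+1)g(x)$, where $g$ is a
primitive polynomial of degree $\max\{D,\lceil\log(N+1)\rceil\}$.)

\begin{theorem}
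\label{thm:tdrl}
For all $2\leq k\leq n$,
\[
 \log f(k)\leq r(n;k)\leq\log n+\gamma k+o(k),
\]
where the term $o(k)$ depends on $k$ alone.
\end{theorem}
\begin{IEEEproof}
Two codewords that share their last $n-k$ symbols must have incompatible
segments in $[1,k]$, since otherwise they have a common outcome. A code
therefore has at most $\alpha(k)\,n!/k!$ codewords, which is the lower bound.

For the upper bound, consider the intervals
\[
 I_t\defeq(tK,(t+4)K]\cap[n],\qquad -3\leq t<n/K .
\]
There are at most $4n$ of them. Each starts just after a multiple of $L$, so
the blocks and marked positions of $\pi[I_t]$ are those inherited from $\pi$.
Let $\theta(\pi)$ be the concatenation of the tags of the segments $\pi[I_t]$,
in order of $t$. Let $\Phi$ be the Fire map for vectors of this length, with
$D=5b$.

Put $T\defeq\lceil k/\ell\rceil+5$ and
$Q\defeq\lfloor f(\ell)\ln\ell!\rfloor+1$. Since $f$ is non-decreasing,
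Lemma~\ref{lem:color} supplies a map $\varphi$ into $\mathbb{Z}_Q$ for every
length up to $\ell$. Let $\varphi_j(\pi)$ be its value on the pattern of the
$j$th short block of $\pi$, and define
\[
 \psi_q(\pi)\defeq\sum_{j\equiv q\ (\mathrm{mod}\ T)}\varphi_j(\pi)\in\mathbb{Z}_Q,
 \qquad q\in[T].
\]
Let $\bs{C}$ be a largest subset of $\Pi(n)$ on which $\Phi(\theta(\pi))$ and
all the $\psi_q(\pi)$ are constant. Its redundancy is at most
\[
 \log(4nb)+15b+T\log Q=\log n+\gamma k+o(k),
\]
because $\log Q=\gamma\ell+o(\ell)$ by Theorem~\ref{thm:gamma}, while
$T\ell=k+O(\ell)$ and $b=o(k)$.

Suppose that two different sequences $\pi,\pi'\in\bs{C}$ produce the same
$\rho$, using windows $W,W'$. As $k\leq K$, there are integers
$0\leq a,a'<n/K$ with $W\subseteq(aK,(a+2)K]$ and $W'\subseteq(a'K,(a'+2)K]$.
We may assume that $a\leq a'$. The window $W$ meets $I_t$ only if
$a-3\leq t\leq a+1$. Hence $\theta(\pi)-\theta(\rho)$ is supported on at most
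$5b$ consecutive coordinates, and the same holds for
$\theta(\pi')-\theta(\rho)$. These two vectors have the same image under
$\Phi$, so they are equal. Thus $\pi[I_t]$ and $\pi'[I_t]$ have the same tag
for every $t$.

Assume first that $a'\geq a+3$. Then $I_{a-2}$ contains $W$ and misses $W'$,
while $I_{a'}$ contains $W'$ and misses $W$. At least one of $\pi,\pi'$ differs
from $\rho$. On the interval just assigned to its window, that sequence differs
from $\rho$ and the other sequence equals $\rho$. This contradicts
Lemma~\ref{lem:tag}(i).

Hence $a'\leq a+2$. Then $I_a$ contains both windows, the sequences $\pi,\pi'$
agree outside $I_a$, and Lemma~\ref{lem:tag} applies to $\pi[I_a]$ and
$\pi'[I_a]$. By (ii), the short blocks on which $\pi$ and $\pi'$ differ lie
among $T$ consecutive ones. By (iii), $\varphi_j(\pi)\neq\varphi_j(\pi')$ for
some $j$. For $q\equiv j\pmod T$, the sums $\psi_q(\pi)$ and $\psi_q(\pi')$
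then differ in exactly one term. They are therefore unequal, contrary to the
choice of $\bs{C}$.
\end{IEEEproof}

\begin{corollary}
\label{cor:tdrl}
We have $r(n;n)=\gamma n+o(n)$. Moreover, there is an absolute constant
$\delta>0$ such that, for all $2\leq k\leq n$, some code
$\bs{C}\subseteq\Pi(n)$ correcting one TDRL operation of width $k$ satisfies
\[
 |\bs{C}|\geq\frac{\delta}{1.2^{\,k}}\cdot\frac{n!}{S(n;k)} .
\]
\end{corollary}
\begin{IEEEproof}
The first claim follows from Theorems~\ref{thm:gamma} and~\ref{thm:tdrl}. Both
quantities in \eqref{eq:balls} are at least $(n-k+1)2^{k-2}\geq n2^k/(4k)$. By
Theorem~\ref{thm:tdrl}, the sphere-packing bound therefore exceeds the optimal
code size by a factor of at most $4k\,2^{(\gamma-1)k+o(k)}$. This is
$O(1.2^k)$, since $2^{0.259}<1.2$.
\end{IEEEproof}

\section{Mirror-TDRL Codes}

An MTDRL operation of width $k$ replaces the segment in its window, written as
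a shuffle of $u$ and $v$, by $u\rev{v}$. Let $\rM(n;k)$ be the least redundancy
of a code in $\Pi(n)$ correcting one such operation.

\subsection{Explicit Unbounded MTDRL Codes}

When $k=n$, a single fixed symbol reveals the end of $u$, and tags are not
needed.

\begin{theorem}
\label{thm:explicit}
Let $n=2^j$ with $j\geq3$. The code $\{\pi\,n:\pi\in\bs{H}_j\}$ corrects one
MTDRL operation of width $n$ and has redundancy less than $1.259\,n$. It can be
decoded with $O(n\log n)$ operations on integers of $O(\log n)$ bits.
\end{theorem}
\begin{IEEEproof}
Whichever subsequence receives the last symbol, an outcome of $\pi\,n$ has the
form $u\,n\,\rev{v}$, where $\pi$ is a shuffle of $u$ and $v$. The receiver
thus learns $u$ and $v$. These determine $\pi$, because $\bs{H}_j$ is a split
code.

The redundancy is $R_j+j$. By \eqref{eq:Rj},
\[
 \gamma_0n-R_j=\sum_{i>j}2^{j-i}\log(2^i-1)>j,
\]
so it is less than $\gamma_0n$.

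To decode for $j>3$, find the largest symbol in $u$ and $v$. Suppose that it
lies in $u$, after $p$ other symbols; the other case is symmetric. Its position
in $\pi$ is $2^{j-1}$. The left half of $\pi$ is therefore a shuffle of the
first $p$ symbols of $u$ and the first $2^{j-1}-1-p$ symbols of $v$. The right
half is a shuffle of the symbols that follow the maximum in $u$ and the
remaining symbols of $v$. Recurse on both halves, using a fixed table for
$\bs{C}_7$ at length seven. Each of the $O(\log n)$ levels takes $O(n)$
operations.
\end{IEEEproof}

\begin{example}
For $n=8$ the code has $144$ codewords, and the sphere-packing bound is
$8!/2^7=315$.
\myqed
\end{example}

\subsection{Bounded MTDRL Codes}

The construction of Section~\ref{sec:bounded} carries over once the marked
positions are shown to play the same role.

\begin{lemma}
\label{lem:mmarks}
Lemma~\ref{lem:marks} holds with MTDRL in place of TDRL.
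\end{lemma}
\begin{IEEEproof}
Suppose that $w\neq\rho$. Remove the initial symbols of $u$ from the window, so
that it becomes an interval $[s,e]$ with $w_s$ in $v$. Put $c\defeq s+|u|-1$.
Every symbol of $u$ now moves strictly left. At most one symbol of $v$ keeps
its position, because the order of $v$ is reversed. Thus $J\subseteq[s,e]$, and
$J$ contains every marked position of $[s,e]$ with at most one exception. If
$w'\neq\rho$, define $s',e',c'$ in the same way.

If $J=\emptyset$, each of $w,w'$ differs from $\rho$ in fewer than $2\ell$
positions, which proves (a). Otherwise both windows lie in
$(\min J-2\ell,\max J+2\ell)$, which proves the first claim of (b).

Let $i\defeq\max J$. Both $e$ and $e'$ lie in $[i,i+2\ell)$, so
$|e-e'|<2\ell$. The segment $w[i,e]$ consists of the last $x$ symbols of $u$
and the last $y$ symbols of $v$, for some $x,y$ with $x+y\leq2\ell$. In $\rho$
these symbols fill the positions $(c-x,c+y]$. Hence the position of $w_i$ in
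$\rho$ lies in $(c-2\ell,c+2\ell]$. Since $w_i=w'_i$, it also lies in
$(c'-2\ell,c'+2\ell]$, and so $|c-c'|<4\ell$.

If $m$ is the length of $w$, then $w$ is a shuffle of
\[
 \rho[1,c]\qquad\text{and}\qquad\rev{\rho[c+1,e]}\;\rho[e+1,m],
\]
and likewise for $w'$ with $c',e'$. Let $E$ be the set of symbols of $\rho$ in
the positions
\[
 (\min\{c,c'\},\max\{c,c'\}]\cup(\min\{e,e'\},\max\{e,e'\}].
\]
Then $|E|\leq6\ell$. Any other position is at most $c$ exactly when it is at
most $c'$, and at most $e$ exactly when it is at most $e'$. Therefore
$w\setminus E$ and $w'\setminus E$ are shuffles of the same two sequences.
\end{IEEEproof}

\begin{theorem}
\label{thm:mirror}
For all $2\leq k\leq n$,
\[
 \log f(k)\leq\rM(n;k)\leq\log n+\gamma k+o(k),
\]
where the term $o(k)$ depends on $k$ alone. In particular,
$\rM(n;n)=\gamma n+o(n)$, and the sphere-packing bound $n!/\SM(n;k)$ is
attained within a factor $O(1.2^k)$, with an absolute implied constant.
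\end{theorem}
\begin{IEEEproof}
Two shuffles of the same $u$ and $v$ both produce $u\rev{v}$, so the lower
bound follows as in Theorem~\ref{thm:tdrl}. The proofs of Lemma~\ref{lem:tag}
and of the upper bound in Theorem~\ref{thm:tdrl} use two facts about the
operations. One is that an operation permutes the positions in its window,
possibly trivially, by a rule that does not depend on the symbols. The other is
Lemma~\ref{lem:marks}. Both proofs therefore apply unchanged, with
Lemma~\ref{lem:mmarks} in its place. The last two claims follow as in
Corollary~\ref{cor:tdrl}.
\end{IEEEproof}

\end{document}
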